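# How Local Is Local Misspecification?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum-MSE estimator of Bonhomme and Weidner is designed for Kullback-Leibler neighborhoods whose size $\epsilon$ is proportional to $1/n$. We ask how much larger the neighborhood can be. For the distribution function of normal latent effects observed with noise variance $\sigma^2$, we find a sharp threshold at $\log(n\epsilon)=\{\log(1+\sigma^2)\log n\}^{1/2}$. Below it, as $n\epsilon\to\infty$, the estimator is asymptotically minimax among all estimators under capped squared loss. Above it the estimator fails, and it can diverge as soon as $n\epsilon$ grows like a power of $n$. We propose a remedy, which is to apply the same formula at a least favorable reference distribution. This gives a finite-sample guarantee in any mixture model. In the normal model, we derive the minimax risk with its exact constant, and show that the new estimator attains it whenever $1/n\ll\epsilon\ll(\log n)^{-1/2}$. The local formula for the risk remains exact up to a critical power $\epsilon=n^{-\alpha^*}$, with $\alpha^*>1/2$. Beyond that power, no estimator can achieve it.

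## 1 Introduction

Local approximations make sensitivity analysis tractable. Bonhomme and Weidner (2022a, BW hereafter) allow the distribution of a latent variable to lie in a Kullback-Leibler (KL) neighborhood of size $\epsilon$ around a reference distribution. They expand the worst-case mean squared error (MSE) around the reference and minimize the expansion. This gives a Tikhonov-regularized estimator and a formula $R_*$ for its risk. Their theory lets $n\epsilon$ converge to a constant. In practice, however, one reports results on a range of $\epsilon$ values, and $n\epsilon$ reaches several hundreds in their illustrations.

In this paper, we ask how far the local analysis extends. The question has two parts, since the *estimator* may stop working while the *formula* for the best achievable risk remains correct. We answer both in the normal measurement error model, for the share of latent effects below a cutoff. Let $\ell=\log(1+\sigma^2)$, where $\sigma^2$ is the noise-to-signal ratio. As $n\epsilon\to\infty$, there are four regimes.

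| Size of the neighborhood | Minimax risk divided by $R_*$ | BW estimator |
|---|---|---|
| up to $\log(n\epsilon)=\sqrt{\ell\log n}$ | tends to 1 | minimax |
| from there to $\epsilon=n^{-\alpha^*}$ | tends to 1 | fails |
| from there to $\epsilon=(\log n)^{-1/2}$ | tends to a limit in $(1,\sigma/\sqrt\ell]$ | fails |
| larger $\epsilon$ | tends to infinity | fails |

We give the exact asymptotic risk in each regime. When $\sigma=1$, the exponent $\alpha^*$ lies between $0.75$ and $0.80$.

The first two transitions have the same cause. A KL neighborhood allows a mass of order close to $\epsilon$ to move to regions that the reference essentially ignores. A few observations from those regions are enough to upset the BW estimator. For larger $\epsilon$, the same mass can hide changes near the cutoff from any estimator. This suggests keeping the BW formula and changing the reference at which it is evaluated. We show that, in any mixture model, the reference with the largest local risk delivers a finite-sample bound on the worst-case MSE. In the normal model, the resulting estimator is asymptotically minimax throughout the first three regimes.

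**Related work and outline.** Local misspecification is studied by Rieder (1994), Kitamura *et al.* (2013), Armstrong and Kolesár (2021), and Andrews *et al.* (2026), among others, at the scale where bias and standard deviation are both of order $n^{-1/2}$. Christensen and Connault (2023) study bounds over neighborhoods of fixed size. We consider the range in between. Our normal example is the leading one in Bonhomme and Weidner (2022b). The idea of using a least favorable distribution goes back to Huber (1964).

For linear functionals on convex classes, Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2021) characterize minimax risk up to constant factors through a modulus of continuity. Our Lemma A5 adapts the duality argument of Polyanskiy and Wu, who also use complex analysis to evaluate such moduli. The transition at $\alpha^*$ only affects the constant, so it cannot be seen at that level of precision.

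Also related is the literature on deconvolution over smoothness classes; see Fan (1991), Dattner *et al.* (2011), and especially Butucea and Tsybakov (2008), who obtain exact constants when bias dominates. Here the constant is determined by an obstacle problem. We borrow from weighted potential theory the use of such problems, and of Hörmander's $\bar\partial$-estimate, to describe entire functions of prescribed growth (e.g., Saff and Totik, 1997, Berman, 2009).

Section 2 contains the framework and the finite-sample result, Section 3 analyzes the normal model, and Section 4 concludes. Proofs are collected in the appendix.

## 2 Framework

### 2.1 Setup

The data $Y_1,\dots,Y_n$ are i.i.d. The distribution of $Y$ given a latent variable $A$ is known, and $A$ has an unknown distribution $\mu$. We denote the marginal distribution of $Y$ by $f_\mu$. The target is $\delta_\mu=\mathbb E_\mu\Delta(A)$, where $\Delta$ is bounded. Given a known reference $\mu_*$, the neighborhood and the minimax risk are
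$$
\Gamma_\epsilon=\{\mu:2\,\mathrm{KL}(\mu\|\mu_*)\le\epsilon\},\qquad 
\mathcal R=\inf_{\widehat\delta}\sup_{\mu\in\Gamma_\epsilon}\mathbb E_\mu(\widehat\delta-\delta_\mu)^2 .
$$
The infimum is over all estimators. We assume $0<\epsilon\le1$ throughout, identify distributions with their densities, and write $\mathbb E_*$, $\delta_*$ and $f_*$ when $\mu=\mu_*$.

For a function $h$, let $\overline h(a)=\mathbb E[h(Y)\,|\,A=a]$ and
$$
\widehat\delta_h=\delta_*+\frac1n\sum_{i=1}^n h(Y_i)-\mathbb E_*h(Y).
$$
When the reference is $\mu$, the local approximation to the worst-case MSE in BW, and its minimum, are
$$
J_\mu(h)=\epsilon\operatorname{Var}_\mu[\Delta(A)-\overline h(A)]+\frac1n\operatorname{Var}_\mu h(Y),\qquad R(\mu)=\min_{h\in L^2(f_\mu)}J_\mu(h).
$$
The minimizer with mean zero solves the linear equation
$$
h(y)=n\epsilon\;\mathbb E_\mu[\Delta(A)-\delta_\mu-\overline h(A)\,|\,Y=y].\tag{1}
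$$
Taking $\mu=\mu_*$ gives the minimum-MSE estimator $\widehat\delta^{\rm MMSE}$ of BW (Section 3.4, with known parameters). Its nominal risk is $R_*=R(\mu_*)$.

### 2.2 Properties of the least favorable reference

Let $\overline R=\sup_{\mu\in\Gamma_\epsilon}R(\mu)$. Since $R$ is a minimum of concave functions of $\mu$, this is a concave maximization problem.

**Theorem 1.** *For any mixture model, any bounded $\Delta$, and any $n$, the following hold.*

*(i) There are $\mu^{\rm LF}\in\Gamma_\epsilon$ with $R(\mu^{\rm LF})=\overline R$, and a minimizer $h^{\rm LF}$ of $J_{\mu^{\rm LF}}$, such that $J_\mu(h^{\rm LF})\le\overline R$ for all $\mu\in\Gamma_\epsilon$.*

*(ii) The estimator $\widehat\delta^{\rm LF}=\widehat\delta_{h^{\rm LF}}$ satisfies*
$$
\sup_{\mu\in\Gamma_\epsilon}\mathbb E_\mu(\widehat\delta^{\rm LF}-\delta_\mu)^2\le\left(1+\tfrac12\sqrt\epsilon\right)\overline R .
$$

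*(iii) Every estimator has MSE at least $\overline R/16$ at some $\mu$ with $\int(\sqrt\mu-\sqrt{\mu_*})^2\le3\epsilon$.*

Hence, once the reference is moved to $\mu^{\rm LF}$, the local formula bounds the actual MSE, without trimming or regularity conditions. By part (iii), no estimator can improve on this bound by more than a constant factor over a Hellinger neighborhood of comparable size.

## 3 Normal case: application to the distribution of latent effects

In this section, we consider the model
$$
Y=A+\sigma U,\qquad \mu_*=\mathcal N(0,1),\qquad \Delta(a)=\mathbf 1\{a\le a_0\},
$$
where $U$ is standard normal and independent of $A$, and $\sigma>0$ and $a_0$ are fixed. For example, $\delta_\mu$ may be the share of teachers whose quality is below $a_0$. Let $\phi$ be the standard normal density, and define
$$
t=n\epsilon,\qquad L=\log t,\qquad s^2=1+\sigma^2,\qquad \ell=\log s^2 .
$$
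A Hermite expansion (see Appendix A.2) shows that, as $t\to\infty$,
$$
R_*\sim\frac{\phi(a_0)\,\epsilon}{\pi\sqrt{L/\ell}}.\tag{2}
$$

### 3.1 Range of validity of the minimum-MSE estimator

**Theorem 2.** *Let $t\to\infty$ and $L^2/(\ell\log n)\to\lambda\in[0,\infty]$.*

*(i) If $\lambda<1$ then, for every fixed $K$,*
$$
\sup_{\mu\in\Gamma_\epsilon}\mathbb E_\mu\min\left\{(\widehat\delta^{\rm MMSE}-\delta_\mu)^2,\,KR_*\right\}\le(1+o(1))R_* .
$$

*(ii) There are distributions $\mu_n=(1-p_n)\mathcal N(0,1)+p_n\mathcal N(m_n,1)$ in $\Gamma_\epsilon$ under which, with probability tending to one,*
$$
|\widehat\delta^{\rm MMSE}-\delta_{\mu_n}|\ge\frac1n\exp\left\{(1-o(1))\frac{L^2}{2\ell}\right\}.
$$
*In particular, $|\widehat\delta^{\rm MMSE}-\delta_{\mu_n}|/\sqrt{R_*}\to\infty$ in probability if $\lambda>1$, and $|\widehat\delta^{\rm MMSE}|\to\infty$ in probability if $\lambda>2$.*

To see where the threshold comes from, note that for large $|y|$ equation (1) is close to $h(y)=-t\,h(y/s^2)$. So, although $\Delta$ is bounded, $h$ oscillates with amplitude $|y|^{L/\ell}$. The neighborhood allows a few observations of size close to $\sqrt t$. Each of them moves the estimate by about $n^{-1}t^{L/(2\ell)}$.

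When $\epsilon=n^{-\alpha}$ with $0<\alpha<1$, we have $\lambda=\infty$. The adjusted estimator can then diverge, even though the unadjusted value $\delta_*$ is uniformly consistent. Restricting the estimate to $[0,1]$ does not restore consistency.

### 3.2 Heuristic derivation of the minimax risk

This subsection motivates the constant in Theorem 3. The proofs only rely on the definitions given here.

Up to logarithmic factors, densities in $\Gamma_\epsilon$ can be as large as $\max\{\phi,\epsilon\}$ at distances of order $\sqrt L$. Suppose $\epsilon=t^{-\theta}$. If $\widehat\delta_h$ has MSE of order $\epsilon$, then $L^{-1}\log\overline h(\sqrt Lx)^2$ and $L^{-1}\log h(\sqrt Ly)^2$ should be bounded, respectively, by
$$
b_\theta(x)=\min\{x^2/2,\theta\},\qquad w_\theta(y)=1+\min\{y^2/(2s^2),\theta\}.
$$
Now $\overline h$ is a Gaussian convolution of $h$, so it is an entire function. The bound on $h$ limits $L^{-1}\log|\overline h(\sqrt Lz)|^2$, at $z=x+iv$, to
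$$
\Psi_\theta(z)=W_\theta(x)+\frac{v^2}{\sigma^2},\qquad W_\theta(x)=\max_y\left\{w_\theta(y)-\frac{(y-x)^2}{\sigma^2}\right\}.
$$
For $\theta\in[0,\infty]$, we call a subharmonic function $u$ on $\mathbb C$ *$\theta$-admissible* if $u\le\Psi_\theta$ on $\mathbb C$ and $u\le b_\theta$ on $\mathbb R$. Let $u_\theta$ be the supremum of all such functions, and define
$$
\omega(\theta)=\lim_{v\downarrow0}\frac{u_\theta(iv)}{2v}.\tag{3}
$$
Growth in the imaginary direction measures frequency. Thus $\omega(\theta)\sqrt L$ is the highest frequency that $\overline h$ can contain near $a_0$. The part of a unit step above that frequency has squared norm $1/(\pi\omega(\theta)\sqrt L)$, and this determines the bias.

### 3.3 Characterization of the minimax risk

**Proposition 1.** *The limit in (3) exists. The function $\omega$ is continuous and concave, and $\omega(0)=1/\sigma$. It is strictly increasing on $[0,\theta^*]$ and equal to $1/\sqrt\ell$ on $[\theta^*,\infty]$, where*
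$$
1+\frac{1+s^{-2}}{\ell}\le\theta^*\le1+\frac2\ell .
$$

**Theorem 3.** *Let $t\to\infty$.*

*(i) If $\epsilon\sqrt{\log n}\to0$ and $\log(1/\epsilon)/L\to\theta\in[0,\infty]$, then*
$$
\mathcal R\sim\overline R\sim\frac{\phi(a_0)\,\epsilon}{\pi\,\omega(\theta)\sqrt L},\tag{4}
$$
*and $\widehat\delta^{\rm LF}$ is asymptotically minimax. The lower bound continues to hold when the squared error is capped at twice the right-hand side.*

*(ii) If $\epsilon\sqrt{\log n}\to\infty$, then*
$$
\mathcal R\sim\left(\frac{\epsilon}{4\log(\epsilon\sqrt{\log n})}\right)^2 .
$$

Comparing (2) and (4) gives $\mathcal R/R_*\to1/(\sqrt\ell\,\omega(\theta))$. When $\lambda<1$ we have $\theta=\infty$. The BW estimator is then minimax among all estimators for the capped loss in Theorem 2 with $K>2$, with no requirement of asymptotic linearity or unbiasedness. For neighborhoods of polynomial size, we obtain the following.

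**Corollary 1.** *Let $\epsilon=n^{-\alpha}$ with $0<\alpha<1$, and let $\alpha^*=\theta^*/(1+\theta^*)\in(1/2,1)$. Then $\mathcal R\sim R_*$ if and only if $\alpha\ge\alpha^*$. As $\alpha$ falls from $\alpha^*$ to zero, the limit of $\mathcal R/R_*$ increases continuously and strictly from $1$ to $\sigma/\sqrt{\log(1+\sigma^2)}$.*

For fixed $\epsilon$, the local formula also misses the rate. It predicts a root MSE of order $(\log n)^{-1/4}$, whereas the minimax root MSE is asymptotic to $\epsilon/(2\log\log n)$.

## 4 Conclusion

The minimum-MSE estimator and the local formula for its risk have very different ranges of validity. In the normal model, the former requires $n\epsilon$ to grow more slowly than any power of $n$, while the latter survives until $\epsilon=n^{-\alpha^*}$. Evaluating the formula at a least favorable reference corrects both.

Our analysis has three limitations. We treat the reference and the distribution of $Y$ given $A$ as known. We bound $\alpha^*$ but have no closed form for it, and we do not cover the boundary cases $\lambda=1$ and $\epsilon\asymp(\log n)^{-1/2}$. Lastly, Theorem 2 relies on unbounded outcomes, so it does not apply to the binary choice illustrations in BW.

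---

# APPENDIX

Positive constants $c,C$ may change from line to line. They may depend on $\sigma$, $a_0$, and on auxiliary parameters that are held fixed, but not on $n$, $\epsilon$ or $\mu$. We write $z=x+iv$ and $\widehat k(\xi)=\int e^{-i\xi x}k(x)dx$.

We use two facts about $\Gamma_\epsilon$. First, it is convex, closed and uniformly integrable in $L^1(\mu_*)$, hence weakly compact. We can thus apply the theorem of K. Fan (1953): $\inf\max=\max\inf$ for a function that is concave and continuous on a compact convex set in one argument, and convex in the other.

Second, the function $\tau(x)=x\log x-x+1$ satisfies $2\tau(x)\ge(x-1)^2/\max\{x,1\}$ and $xy\le\tau(x)+e^y-1$. Hence, for $\mu\in\Gamma_\epsilon$ and any function $g\ge0$,
$$
\int\frac{(\mu-\mu_*)^2}{\max\{\mu,\mu_*\}}\le\epsilon,\qquad \mathbb E_\mu g(A)\le\frac\epsilon2+\mathbb E_*\big(e^{g(A)}-1\big).\tag{A1}
$$

## A.1 Proof of Theorem 1

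*Part (i).* For bounded $h$, $J_\mu(h)$ is concave and weakly continuous in $\mu$, and convex in $h$. Bounded functions are dense in each $L^2(f_\mu)$. Fan's theorem therefore gives a maximizer $\mu^{\rm LF}$ of $R$, and bounded functions $h_j$ with $\sup_\mu J_\mu(h_j)\to\overline R$.

After centering, the $h_j$ are bounded in $L^2(f_*)$. By Mazur's lemma we may pass to convex combinations, and assume that $h_j\to h^{\rm LF}$ and $\overline h_j\to\overline h^{\rm LF}$ in mean square and almost surely under the reference. Write each variance as half the expected squared difference of two independent copies. Fatou's lemma then gives $J_\mu(h^{\rm LF})\le\overline R$ on $\Gamma_\epsilon$. In particular, $h^{\rm LF}$ minimizes $J_{\mu^{\rm LF}}$.

*Part (ii).* Given $\mu\in\Gamma_\epsilon$, let $\nu=\max\{\mu,\mu_*\}/Z$, where $Z$ is the normalizing constant. By Pinsker's inequality, $1\le Z\le1+\sqrt\epsilon/2$. We have $\nu\in\Gamma_\epsilon$, since
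$$
\mathrm{KL}(\nu\|\mu_*)=\frac1Z\int_{\mu>\mu_*}\tau(\mu/\mu_*)\,\mu_*+1-\frac1Z-\log Z\le\frac\epsilon2 .
$$
Let $r=\Delta-\overline h$. The bias of $\widehat\delta_h$ under $\mu$ is $-\int(r-\mathbb E_\nu r)(\mu-\mu_*)$. By (A1) and Cauchy-Schwarz, its square is at most $Z\epsilon\operatorname{Var}_\nu r$. Since $\mu\le Z\nu$, we also have $\operatorname{Var}_\mu h\le Z\operatorname{Var}_\nu h$. The MSE is thus at most $ZJ_\nu(h)$, and part (i) applies.

*Part (iii).* We may assume $\overline R>0$. Let $\mu=\mu^{\rm LF}$, let $h$ solve (1), and set $g=\epsilon(\Delta-\delta_\mu-\overline h)/\overline R^{1/2}$. Equation (1) implies
$$
\mathbb E_\mu g=0,\quad \mathbb E_\mu[g\Delta]=\overline R^{1/2},\quad \mathbb E_\mu g^2\le\epsilon,\quad \mathbb E_\mu\big(\mathbb E_\mu[g|Y]\big)^2\le1/n .
$$
Let $g_\pm$ be the positive and negative parts of $g$, and let $\mu_\pm=(1+g_\pm)\mu/Z$, with $Z=1+\mathbb E_\mu g_+\le3/2$. Then $\chi^2(\mu_\pm\|\mu)\le\epsilon$. The Hellinger distance from $\mu_\pm$ to $\mu_*$ is therefore at most $\sqrt\epsilon+\sqrt{\epsilon/2}\le\sqrt{3\epsilon}$.

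The two targets differ by $\overline R^{1/2}/Z$, and $\chi^2(f_{\mu_+}\|f_{\mu_-})\le1/n$. The likelihood ratio of the samples thus has second moment at most $e$. If an estimator has root MSE at most $M$ at both points, then
$$
\overline R^{1/2}/Z\le\mathbb E_{\mu_+}|\widehat\delta-\delta_{\mu_+}|+\mathbb E_{\mu_+}|\widehat\delta-\delta_{\mu_-}|\le(1+\sqrt e)M .
$$
This gives $M\ge\overline R^{1/2}/4$. ∎

## A.2 Proof of Theorem 2

From now on we work in the normal model.

**Lemma A1.** *For $\mu\in\Gamma_\epsilon$ and $\eta\in(0,1]$, let $\mu^{\rm out}=(\mu-\mu_*)\mathbf 1\{\mu>(1+\eta)\mu_*\}$ and $\mu^{\rm in}=\mu-\mu^{\rm out}$. Then $0\le\mu^{\rm in}\le(1+\eta)\mu_*$, and*
$$
\int\frac{(\mu^{\rm in}-\mu_*)^2}{\mu_*}\le(1+\eta)\epsilon,\qquad\int\mu^{\rm out}\le\frac{2\epsilon}\eta,\qquad\int a^2\mu^{\rm out}\le\frac{C\epsilon\log(e/\epsilon)}{\eta}.
$$

**Proof.** The first two bounds follow from the first inequality in (A1), since $(\mu-\mu_*)/\mu\ge\eta/2$ where $\mu^{\rm out}>0$. The second inequality in (A1), with $g=(a^2/4-\log(1/\epsilon))_+$, gives $\mathbb E_\mu g\le2\epsilon$. The last bound then follows from $a^2\le4g+4\log(1/\epsilon)$. ∎

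In the rest of this subsection, $h$ solves (1) at $\mu_*$, and we view it as a function of $Y/s$. Let $\kappa=L/\ell$ and $T_qg(x)=\mathbb E\,g(qx+\sqrt{1-q^2}\,U)$. Under the reference, both conditional expectation operators between $A$ and $Y/s$ equal $T_{1/s}$. Moreover $T_qT_{q'}=T_{qq'}$, and $T_qH_j=q^jH_j$ for the orthonormal Hermite polynomials $H_j$.

**Proof of (2).** The Hermite coefficients of $\Delta$ are $c_j=-\phi(a_0)H_{j-1}(a_0)/\sqrt j$ for $j\ge1$. Minimizing coordinate by coordinate gives $R_*=\epsilon\sum_{j\ge1}c_j^2/(1+te^{-\ell j})$. By Szegő (1975, Section 8.22),
$$
\phi(a_0)H_j(a_0)^2=(\pi\sqrt j)^{-1}\{\cos^2(a_0\sqrt j-j\pi/2)+o(1)\}.
$$
Consecutive squared cosines sum to $1+o(1)$. Hence $R_*\sim\epsilon\sum_{j>\kappa}c_j^2\sim\epsilon\phi(a_0)/(\pi\sqrt\kappa)$. ∎

Let $P=T_{1/s^2}$, $q_j=s^{-2j-1}$ and $g_j=T_{q_j}(\Delta-\delta_*)$, so that $|g_j|\le1$ on $\mathbb R$. Iterating (1) gives, for every $N\ge1$,
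$$
h=t\sum_{j=0}^{N-1}(-t)^jg_j+(-t)^NP^Nh.\tag{A2}
$$

**Lemma A2.** *For large $t$, $h$ is entire and has the following properties.*

*(i) $|h(x)|\le Ct^2(1+|x|)^\kappa$ on $\mathbb R$. On any fixed horizontal strip, $|h(z)|\le(1+|x|)^\kappa e^{CL\log L}$.*

*(ii) There is an interval $I\subset[-2\sqrt t/L^3,\,2\sqrt t/L^3]$ of length one on which $\max h-\min h\ge\exp\{L^2/(2\ell)-CL\log L\}$.*

**Proof.** *Part (i).* Since $J_{\mu_*}(h)\le J_{\mu_*}(0)$, we have $\mathbb E_*h^2\le t$. By Cauchy-Schwarz,
$$
|T_qh(x)|\le\sqrt t\,(1-q^4)^{-1/4}e^{q^2x^2/2}.
$$
The first bound follows from (A2), with $N$ the smallest positive integer such that $s^{-2N}|x|\le1$. Equation (A2) with $N=1$ shows that $h$ is entire. On a strip it gives $|h(z)|\le Ct(1+P|h|(x))$. The second bound follows, since $\mathbb E(1+|U|)^\kappa\le e^{CL\log L}$.

*Part (ii).* We integrate (A2) against a function that isolates a single term. Let $k$ be an even probability density with $k(x)\le Ce^{-\sqrt{|x|}}$, whose Fourier transform is nonnegative and supported in $[-1,1]$. For example, one can square the transform of a suitable even Gevrey bump function. Let $N$ be the largest integer with $q_N\ge L^{10}/\sqrt t$, so that $N=L/(2\ell)-O(\log L)$. Define
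$$
M=L/q_N\le\sqrt t/L^9,\qquad\Lambda(x)=e^{-i\sqrt\kappa\,q_Nx}\,k(x/M)/M .
$$
The transform of $\Lambda$ vanishes near zero, so $\Lambda$ integrates all polynomials to zero.

Fix $t$ and an integer $d>\kappa$. By part (i), the $d$-th derivative of $P^jh$ is at most $C_{t,d}\,e^{-\ell jd}(1+|x|)^\kappa$ in absolute value. Subtracting a Taylor polynomial then shows that $t^j\int\Lambda P^jh\to0$ as $j\to\infty$. Hence $\int h\Lambda=t\sum_{j\ge0}(-t)^j\int g_j\Lambda$.

The function $-g_j'$ is the normal density with mean $a_0/q_j$ and variance $q_j^{-2}-1$. Write $m=j-N$ and $\zeta=\sqrt\kappa+\xi/L$. Parseval's formula gives
$$
\int g_j\Lambda=\frac{i}{2\pi}\int_{-1}^1\widehat k(\xi)\,\frac{e^{q_N^2\zeta^2/2}}{q_N\zeta}\,\exp\left\{-ia_0\zeta e^{\ell m}-\tfrac12\zeta^2e^{2\ell m}\right\}d\xi .
$$
Here $\zeta^2=\kappa+o(1)$ uniformly. When $m=0$, the factor that multiplies $\widehat k$ is constant up to a factor $1+o(1)$. When $m\ne0$,
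$$
mL-\tfrac12\zeta^2(e^{2\ell m}-1)=-\tfrac12\zeta^2(e^{2\ell m}-1-2\ell m)+\ell m(\kappa-\zeta^2)\le-cL|m| .
$$
The term $j=N$ therefore dominates the series, and $|\int h\Lambda|\ge c\,t^{N+1}e^{-\kappa/2}\ge t^{N-C}$.

We may replace $h$ by $h-h(0)$ in this integral. By part (i), the region $|x|>ML^6$ contributes at most $\exp(CL^2-L^3/2)$. Since $\int|\Lambda|=1$, the oscillation of $h$ on $[-ML^6,ML^6]$ is at least $t^{N-C}$. This range is covered by fewer than $t$ intervals of length one, and the claim follows. ∎

**Proof of Theorem 2.** *Part (i).* Fix $\eta$, and label each observation according to whether $A_i$ is drawn from $\mu^{\rm in}$ or from $\mu^{\rm out}$. By Lemma A1 and Markov's inequality, with probability $1-o(1)$ uniformly in $\mu$, there are at most $t\log n$ observations of the second type, and they all satisfy $|Y_i|\le\sqrt t\log n$. By Lemma A2(i), their total contribution to the estimator is then at most
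$$
n^{-1}\exp\{L^2/(2\ell)+CL\log\log n\}.
$$
When $\lambda<1$ this is $o(n^{-1/2})$, hence $o(\sqrt{R_*})$.

The rest of the error is $X=\delta_*-\delta_\mu+n^{-1}\sum_{i\,\rm in}h(Y_i/s)$. Its variance is at most $(1+\eta)\mathbb E_*h^2/n$. With $r=\Delta-\delta_*-\overline h$, Lemma A1 gives
$$
|\mathbb E_\mu X|=\left|\int r(\mu^{\rm in}-\mu_*)+\int(\Delta-\delta_*)\mu^{\rm out}\right|\le\sqrt{(1+\eta)\epsilon\,\mathbb E_*r^2}+\frac{2\epsilon}{\eta}.
$$
Since $\epsilon=o(\sqrt{R_*})$, we obtain $\mathbb E_\mu X^2\le(1+\eta+o(1))R_*$. The exceptional event adds $o(KR_*)$ to the capped risk. Letting $\eta\to0$ gives the result.

*Part (ii).* We use Cartan's minimum modulus theorem (Levin, 1964, Chapter I, Theorem 11). Let $F$ be holomorphic on $|z|\le2e\varrho$, with $F(0)=1$ and $|F|\le e^D$, and let $0<\eta<1$. Then $\log|F|\ge-\{2+\log(3e/(2\eta))\}D$ on $|z|\le\varrho$, outside discs whose radii sum to at most $4\eta\varrho$.

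Let $x_1$ be the center of $I$, and fix $\varrho$ and $\eta$. By Lemma A2(i), $|h|\le M_1:=\exp\{L^2/(2\ell)+CL\log L\}$ within distance $2e\varrho+1$ of $x_1$. Take any $b\in\mathbb R$. If $|b|>2M_1$, then $|h-b|\ge M_1$ on that disc. Otherwise, we apply Cartan's theorem to $h-b$, centered and normalized at a point of $I$ where $|h-b|$ is largest. By Lemma A2(ii), we can take $D=CL\log L$. Letting $t\to\infty$, then $\eta\to0$, and then $\varrho\to\infty$, we obtain
$$
\sup_b\Pr\left[|h(x_1+U)-b|\le\exp\{L^2/(2\ell)-L\log^2L\}\right]\to0.\tag{A3}
$$

Now take $p_n=L/n$ and $m_n=sx_1$. By convexity, $2\,\mathrm{KL}(\mu_n\|\mu_*)\le p_nm_n^2\le\epsilon$ for large $t$. With probability at least $1-e^{-L}$, some observation comes from the second component. For the first such observation, $Y_i/s$ is distributed as $x_1+U$. We condition on the component labels and on all other observations, and apply (A3). This proves the displayed bound. The last two claims follow from it and from $R_*\le t/n$. ∎

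## A.3 Proof of Proposition 1

**Lemma A3.** *Let $\theta<\infty$.*

*(i) $u_\theta$ is admissible and even in $v$, and $u_\theta\ge2|v|/\sigma$. As $v\to0$, $u_\theta(x+iv)\le b_\theta(x)+o(1)$ uniformly in $x$.*

*(ii) The limit (3) exists. For every $\eta>0$, in a neighborhood of zero,*
$$
2(\omega(\theta)-\eta)|v|\le u_\theta(z)\le2(\omega(\theta)+\eta)|v|+x^2 .
$$

*(iii) If $\theta>0$ and $\Omega<\omega(\theta)$, there are $c,d>0$ such that $u_\theta\ge2\Omega|v|+c\,\mathbf 1\{|z|\ge d\}$ on $|z|\le2d$.*

**Proof.** *Part (i).* The function $2|v|/\sigma$ is admissible, and the constraints are even in $v$. Let $\mathcal P$ denote the Poisson integral in the upper half-plane. On the strip $0\le v\le\sigma$ we have $\Psi_\theta\le2+\theta$. By the maximum principle, every admissible $u$ satisfies, on this strip,
$$
u\le(2+\theta)v/\sigma+\mathcal Pb_\theta.\tag{A4}
$$
The right-hand side is uniformly continuous and equals $b_\theta$ on $\mathbb R$. The upper semicontinuous regularization of $u_\theta$, which is subharmonic, is therefore admissible and equal to $u_\theta$.

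*Part (ii).* By (A4), $u_\theta\le1/2<\Psi_\theta$ on a small upper half-disc. Poisson modification inside this half-disc preserves admissibility, so $u_\theta$ is harmonic there. Let $\beta$ denote its boundary values on the diameter, extended by zero. Then $0\le\beta(y)\le y^2/2$. By reflection, $u_\theta-\mathcal P\beta=v(c_1+o(1))$ as $z\to0$, for some real $c_1$.

We split the integral defining $\mathcal P\beta$ at $|y|=d$. The outer part equals $v\{\pi^{-1}\int_{|y|>d}\beta(y)y^{-2}dy+o(1)\}$. Since $y^2/2\le(y-x)^2+x^2$, the inner part lies between $0$ and $2dv/\pi+x^2$. Taking $d$ small gives the claim, with $2\omega(\theta)=c_1+\pi^{-1}\int\beta(y)y^{-2}dy$.

*Part (iii).* The function $c(1+|v|-e^{-|v|}\cos x)$ is subharmonic, and it is admissible for small $c$. It is positive for $0<|z|<2\pi$. The claim follows by taking a convex combination of this lower bound on $u_\theta$ and the one in part (ii). ∎

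**Proof of Proposition 1.** The functions $b_\theta$ and $W_\theta$ are nondecreasing and concave in $\theta$. For $W_\theta$, this holds because $w_\theta(y)-(y-x)^2/\sigma^2$ is jointly concave in $(y,\theta)$. Hence $u_\theta$ and $\omega$ are nondecreasing and concave. By Lemma A3(i) and (A4),
$$
1/\sigma\le\omega(\theta)\le(1+\theta/2)/\sigma+\sqrt{2\theta}/\pi .
$$
This gives $\omega(0)=1/\sigma$, and continuity at zero.

We next solve the problem near the origin for large $\theta$. Note that $W_\infty(x)=1+x^2/(1+s^2)$. Let $E$ be the filled ellipse of points $z=(\zeta+1/\zeta)/\sqrt\ell$ with $1\le|\zeta|\le s$. On $E$, define
$$
u^\circ(z)=\ell^{-1}\left(1+\log|\zeta|^2+\operatorname{Re}\zeta^{-2}\right).
$$
This is the classical growth exponent of Hermite polynomials. It is continuous, and harmonic off the real segment $|\zeta|=1$. Its radial derivative in $\zeta$ is nonnegative on that segment, so it is subharmonic. It equals $x^2/2$ on the segment. It is at most $x^2/2$ on the rest of $E\cap\mathbb R$, since $\log q\le(q-1/q)/2$ for $q\ge1$.

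With $\zeta=\sqrt q\,e^{i\varphi}$, we have
$$
\ell(\Psi_\infty-u^\circ)=\log\frac{s^2}q-\frac{s^2-q}{q}\left[\frac{q+1}{s^2+1}\cos^2\varphi+\frac{q-1}{s^2-1}\sin^2\varphi\right].
$$
This expression vanishes together with its gradient at $q=s^2$. It is smallest at $\varphi=0$, where its derivative in $q$ is $(q-1)(q-s^2)/\{q^2(s^2+1)\}\le0$. Hence $u^\circ\le\Psi_\infty$ on $E$, with tangency on $\partial E$. By the maximum principle in $E$ minus the segment, $u_\theta\le u^\circ$ on $E$ for all $\theta\le\infty$.

The right endpoint of $E$ is $x_e=(s+1/s)/\sqrt\ell$. For $|x|\le x_e$, the maximizer in the definition of $W_\infty(x)$ satisfies $y^2/(2s^2)\le2/\ell$. Therefore $\Psi_{2/\ell}=\Psi_\infty$ on $E$. The function $\Psi_{2/\ell}$ is subharmonic, because $W_{2/\ell}(x)+x^2/\sigma^2$ is a maximum of affine functions.

Extend $u^\circ$ by $\Psi_{2/\ell}$ outside $E$. By tangency, the extension is subharmonic. It is at most $\Psi_{2/\ell}$ everywhere. On $\mathbb R$ it is at most $\min\{x^2/2,\,1+2/\ell\}$, since $x^2/2-W_\infty(x)$ increases in $|x|$. So it is admissible when $\theta\ge1+2/\ell$. For those $\theta$, including $\theta=\infty$, we thus have $u_\theta=u^\circ$ on $E$, and differentiation gives $\omega(\theta)=1/\sqrt\ell$. In particular, Lemma A3(ii) extends to $\theta=\infty$.

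Finally, let $\theta<u^\circ(x_e)=1+(1+s^{-2})/\ell$. In the upper half of $E$, the function $u^\circ-u_\theta$ is nonnegative and superharmonic, and it is positive near $x_e$. By Hopf's lemma, $(u^\circ-u_\theta)(iv)\ge cv$ for small $v>0$. Hence $\omega(\theta)<1/\sqrt\ell$. Strict monotonicity below $\theta^*$ follows from concavity. ∎

## A.4 Proof of Theorem 3

### A.4.1 Upper bound in part (i)

Fix $0<\Omega<\omega(\theta)$. Let $S(x)=\mathbf 1\{x\le0\}$ and $F=S*k$, where $k$ is real and even, $\widehat k\in C_c^\infty(-\Omega,\Omega)$, and $\widehat k(0)=1$. Then $F$ is entire and $|F(z)|\le Ce^{\Omega|v|}$. By Parseval's formula, we can choose $k$ to make $\int(S-F)^2$ arbitrarily close to $1/(\pi\Omega)$.

**Lemma A4.** *There is a finite $\vartheta$, with $\vartheta<\theta$ if $\theta>0$ and $\vartheta=0$ if $\theta=0$, such that the following holds for large $L$. There is a function $h$ with $\Delta-\overline h=r_0+r_1$, where $|r_0(a)|\le|S-F|(\sqrt L(a-a_0))$ and*
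$$
r_1(a)^2\le t^{-c}(1+a^2)\min\{e^{a^2/2},t^\vartheta\},\qquad h(y)^2\le t^{1-c}(1+y^2)\min\{e^{y^2/(2s^2)},t^\vartheta\}.
$$

**Proof.** We first choose an entire function $\overline h$, and then set $h(y)=\mathbb E\,\overline h(y+i\sigma U)$. By the mean value property, $\mathbb E[h(Y)|A=a]=\overline h(a)$. The growth bounds below ensure absolute convergence.

If $\theta=0$, take $\overline h(a)=F(\sqrt L(a-a_0))$ and $r_1=0$. Then $h^2\le Ct^{\sigma^2\Omega^2}$, and $\sigma\Omega<1$.

Now let $\theta>0$. Choose $\vartheta\in(0,\theta)$ and $\eta>0$ such that $\Omega<(1-\eta)\omega(\vartheta)$, and set $u=(1-\eta)u_\vartheta$. By Lemma A3(iii), there is $d$ such that $u\ge2\Omega|v|+c\mathbf 1\{|z|\ge d\}$ on $|z|\le2d$.

*Step 1: an approximate solution.* Let $\chi$ be a smooth radial cutoff with values in $[0,1]$, equal to one on $|z|\le d$ and to zero on $|z|\ge2d$. Let $\widetilde S$ be smooth and equal to $S$ on $|x|\ge d/2$. Define
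$$
G_0(z)=\chi(z)F(Lz)+(1-\chi(z))\widetilde S(x).
$$
On the real line, $S(x)-G_0(x)=\chi(x)(S-F)(Lx)$. The function $\bar\partial G_0$ is supported in the union of $\{d\le|z|\le2d\}$ and $\{|x|\le d/2,\,|v|\ge d/2\}$. The lower bounds on $u$ give
$$
|G_0|^2\le Ce^{Lu},\qquad|\bar\partial G_0|^2e^{-Lu}\le Ce^{-cL(1+|v|)} .
$$

*Step 2: a holomorphic correction.* We use Theorem 4.2.6 in Hörmander (1994), with $a=1$. For subharmonic $\varphi$, the equation $\bar\partial V=g$ has a solution such that
$$
\int|V|^2e^{-\varphi}(1+|z|^2)^{-1}\le\int|g|^2e^{-\varphi}(1+|z|^2),
$$
whenever the right-hand side is finite. We take $\varphi=Lu$ and $g=\bar\partial G_0$, so the right-hand side is at most $Ce^{-cL}$. After averaging $V(z)$ and $\overline{V(\bar z)}$, we may assume that $V$ is real on $\mathbb R$.

Let $D_z$ be the disc of radius $1/L$ around $z$. The Cauchy-Pompeiu formula gives
$$
|V(z)|^2\le CL^2\int_{D_z}|V|^2+C\sup_{D_z}|g|^2\le e^{-cL}(1+|z|^2)\exp\Big(L\sup_{D_z}u\Big).
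$$
By Lemma A3(i), it follows that $V(x)^2\le t^{-c}(1+x^2)e^{Lb_\vartheta(x)}$ on $\mathbb R$. Since $W_\vartheta$ is Lipschitz, the entire function $G=G_0-V$ satisfies
$$
|G(z)|^2\le C(1+|z|^2)\,e^{C|v|+(1-\eta)L\Psi_\vartheta(z)} .
$$
We set $\overline h(a_0+\sqrt Lz)=G(z)$ and $r_1(a_0+\sqrt Lx)=V(x)$.

*Step 3: the size of $h$.* Shifting the contour in the definition of $h$ gives, for any real $x$ and $y$,
$$
h(a_0+\sqrt Ly)=\frac{\sqrt L}{\sigma\sqrt{2\pi}}\int G(x+iv)\,e^{L(x+iv-y)^2/(2\sigma^2)}dv .
$$
The function $y^2/\sigma^2-w_\vartheta(y)$ is convex. Given $y$, choose $x$ so that $2x/\sigma^2$ is a subgradient at $y$. Then $|x-y|\le C$ and $W_\vartheta(x)+(x-y)^2/\sigma^2=w_\vartheta(y)$. Since $W_\vartheta\ge1$, we obtain
$$
h(a_0+\sqrt Ly)^2\le C(1+y^2)\,t^{-\eta}e^{Lw_\vartheta(y)} .
$$
Lastly, $b_\vartheta$ and $w_\vartheta$ are Lipschitz. Removing the shift by $a_0$ thus costs a factor $e^{C\sqrt L}$, which is absorbed in $t^{-c}$. ∎

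We now evaluate $J_\mu(h)$ using Lemma A1. For large $n$ we have $t^\vartheta\epsilon\log(e/\epsilon)\le1$. The integrals of $r_1^2$ and $h^2/t$ are then at most $Ct^{-c}L^{3/2}$ under $\mu^{\rm in}$, and at most $Ct^{-c}$ under $\mu^{\rm out}$. Since $r_0$ is bounded and $\epsilon\sqrt L\to0$, for any fixed $\eta>0$,
$$
\mathbb E_\mu r_0^2\le(1+\eta)\mathbb E_*r_0^2+\frac{C\epsilon}{\eta}\le(1+\eta+o(1))\frac{\phi(a_0)}{\sqrt L}\int(S-F)^2 .
$$
These bounds are uniform on $\Gamma_\epsilon$, and $\overline R\le\sup_\mu J_\mu(h)$. Letting $\eta\to0$, $\int(S-F)^2\to1/(\pi\Omega)$ and $\Omega\uparrow\omega(\theta)$ shows that $\overline R$ is asymptotically at most the right-hand side of (4). By Theorem 1(ii), the same holds for the worst-case MSE of $\widehat\delta^{\rm LF}$, and hence for $\mathcal R$.

### A.4.2 Lower bound in part (i)

Fix $\eta\in(0,1)$. For bounded $h$, define
$$
B(h)=\frac12\sup_{\mu,\mu'\in\Gamma_\epsilon}(\mathbb E_\mu-\mathbb E_{\mu'})(\Delta-\overline h),\qquad 
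D=\inf_{h}\left\{B(h)+\frac{\eta^2}{2\sqrt n}\sup_{\nu\in\Gamma_\epsilon}\sqrt{\operatorname{Var}_\nu h}\right\}.
$$

**Lemma A5.** *For every estimator and every $K>0$,*
$$
\sup_{\mu\in\Gamma_\epsilon}\mathbb E_\mu\min\{(\widehat\delta-\delta_\mu)^2,K\}\ge(1-\eta)\min\{(1-\eta)^2D^2,\,K/2\}.
$$

**Proof.** By Fan's theorem, there are $\mu,\mu',\nu\in\Gamma_\epsilon$ such that, for all bounded $h$,
$$
\delta_\mu-\delta_{\mu'}-(\mathbb E_\mu-\mathbb E_{\mu'})h+\eta^2\sqrt{\operatorname{Var}_\nu(h)/n}\ge2D .
$$
Taking $h=0$ gives $\delta_\mu-\delta_{\mu'}\ge2D$. Rescaling $h$ gives $|(\mathbb E_\mu-\mathbb E_{\mu'})h|\le\eta^2\sqrt{\operatorname{Var}_\nu(h)/n}$.

Let $\mu_1=(1-\eta)\mu+\eta\nu$ and $\mu_0=(1-\eta)\mu'+\eta\nu$. Since $\operatorname{Var}_{\mu_0}h\ge\eta\operatorname{Var}_\nu h$, we obtain $\chi^2(f_{\mu_1}\|f_{\mu_0})\le\eta^3/n$. The two distributions of the sample are thus within total variation distance $\eta$. For any value of the estimate, the two losses sum to at least $\min\{2(1-\eta)^2D^2,K\}$. Averaging the two risks gives the claim. ∎

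It remains to bound $D$ from below. Let $h$ attain the infimum up to $\sqrt\epsilon/L$, normalized so that $\mathbb E_*h=0$. By Pinsker's inequality, $D\le B(0)\le\sqrt\epsilon/2$. Hence, for all $\mu\in\Gamma_\epsilon$,
$$
|\mathbb E_\mu\overline h|\le C\sqrt\epsilon,\qquad\mathbb E_\mu h^2\le Ct.\tag{A5}
$$
Take $\vartheta>\theta$, or $\vartheta=\infty$ if $\theta=\infty$, so that $1/\epsilon\le t^\vartheta$ for large $n$. Let $\widetilde h(a)=L\int_0^{1/L}\overline h(a+y)dy$.

*Step 1: the real line.* Let $\nu$ be uniform on $[a,a+1/L]$. Then $\nu/\mu_*\le M_a:=CLe^{(1+\eta)a^2/2}$. The mixture $(1-p)\mu_*+p\nu$ has KL divergence at most $\min\{p^2M_a,\,p\log M_a\}$, and under it $\overline h$ has mean $p\widetilde h(a)$. Applying (A5) with $p=\sqrt{\epsilon/(2M_a)}$, and with $p=\epsilon/(2\log M_a)$, gives
$$
\widetilde h(\sqrt Lx)^2\le CL^2(1+|x|)^4e^{(1+\eta)Lb_\vartheta(x)} .
$$

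*Step 2: the complex plane.* Let $\nu$ be proportional to $(1+|a|)^{-4}$. For small $c$, the mixture $\mu=(1-c\epsilon)\mu_*+c\epsilon\nu$ belongs to $\Gamma_\epsilon$. It satisfies $f_\mu(y)\ge c\max\{e^{-y^2/(2s^2)},\epsilon(1+|y|)^{-4}\}$. By Cauchy-Schwarz and (A5),
$$
|\overline h(a+ib)|^2\le Ct\,e^{b^2/\sigma^2}\int(1+|y|)^4\exp\left[\min\left\{\frac{y^2}{2s^2},L\vartheta\right\}-\frac{(y-a)^2}{\sigma^2}\right]dy .
$$
The exponent is strongly concave in $y$, and its maximizer satisfies $|y|\le2|a|$. Therefore $|\overline h(\sqrt Lz)|^2\le C(1+|z|)^4e^{L\Psi_\vartheta(z)}$. Since $|W_\vartheta'|\le CW_\vartheta$, for large $L$ we also have
$$
|\widetilde h(\sqrt Lz)|^2\le C(1+|z|)^4e^{(1+\eta)L\Psi_\vartheta(z)} .
$$

*Step 3: the local frequency.* We have $|\sin z/z|^4\le Ce^{4|v|}(1+|z|)^{-4}$, and $4|v|\le\eta L\Psi_\vartheta$ for large $L$. By Steps 1 and 2, the function
$$
\frac1{(1+2\eta)L}\log\frac{|\widetilde h(\sqrt Lz)|^2\,|\sin z/z|^4}{CL^2}
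$$
is $\vartheta$-admissible, so it is at most $u_\vartheta$. Let $\Omega=(1+2\eta)(\omega(\vartheta)+\eta)$. By Lemma A3(ii), for complex $a$ with $|a-a_0|\le1$,
$$
|\widetilde h(a)|\le CL\,e^{\Omega\sqrt L|\operatorname{Im}a|}.\tag{A6}
$$

*Step 4: a perturbation above that frequency.* By Parseval's formula, there is a real function $\psi$ with $\widehat\psi\in C_c^\infty(\{|\xi|>\Omega\})$, $\int\psi^2=1$, and $\int_{-\infty}^0\psi\ge(1-\eta)/\sqrt{\pi\Omega}$. Let
$$
\psi_L(a)=L^{1/4}\psi(\sqrt L(a-a_0))\,\mathbf 1\{|a-a_0|\le1\}.
$$
Split $\psi=\psi_++\psi_-$ into positive and negative frequencies. For every $N$, we have $|\psi_\pm(z)|\le C_N(1+|z|)^{-N}e^{-\Omega|v|}$ when $\pm v\ge0$. For these two terms, we deform $[a_0-1,a_0+1]$ into the upper and the lower semicircle, respectively. By (A6), both $\int\widetilde h\psi_L$ and $\int\psi_L$ are $O(L^{-N})$ for every $N$.

Define
$$
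g(a)=L\int_0^{1/L}\psi_L(a-y)dy-\phi(a)\int\psi_L,\qquad\mu_\pm=\phi\pm(1-\eta)\sqrt{\epsilon\phi(a_0)}\;g .
$$
Then $\int g=0$, $\int\overline hg=\int\widetilde h\psi_L$, $\int g^2/\phi\to1/\phi(a_0)$, and $L^{1/4}\int\Delta g\to\int_{-\infty}^0\psi$. Moreover $\sup|\mu_\pm/\phi-1|\le C\sqrt\epsilon L^{1/4}\to0$. Hence $\mu_\pm$ are densities with $2\,\mathrm{KL}(\mu_\pm\|\mu_*)\sim(1-\eta)^2\epsilon$, and they belong to $\Gamma_\epsilon$ for large $n$. It follows that
$$
D+\frac{\sqrt\epsilon}L\ge B(h)\ge\big\{(1-\eta)^2-o(1)\big\}\left(\frac{\phi(a_0)\epsilon}{\pi\Omega\sqrt L}\right)^{1/2}.
$$
We apply Lemma A5, and let $\eta\to0$ and $\vartheta\downarrow\theta$. This proves the lower bound for the capped loss, and hence for $\mathcal R$. Since $\mathcal R\le(1+o(1))\overline R$, part (i) follows. ∎

### A.4.3 Part (ii)

Here $L\sim\log n$. Let $m=\epsilon\sqrt L\to\infty$.

*Upper bound.* Take $F=S*k$ as in Section A.4.1, with $k\ge0$ and $\Omega<1/\sigma$. Let $h$ be as in the case $\theta=0$ of Lemma A4. The estimator $n^{-1}\sum_ih(Y_i)$ has variance at most $\epsilon t^{-c}$, which is negligible. Its bias is at most $\mathbb E_\mu|r|$, where $r=\Delta-\overline h$ satisfies $|r|\le1/2$ and $\mathbb E_*|r|\le C/\sqrt L$. With $b=2\log(m/\log m)$, (A1) and convexity give
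$$
b\,\mathbb E_\mu|r|\le\frac\epsilon2+2e^{b/2}\,\mathbb E_*|r|=\frac\epsilon2(1+o(1)).
$$
The bias is thus at most $(1+o(1))\,\epsilon/(4\log m)$.

*Lower bound.* Fix $\eta>0$. There is an odd Schwartz function $\psi$ whose transform vanishes near zero, with $\int|\psi|=2$ and $\int_{-\infty}^0\psi\ge1-\eta$. To construct it, take an even Schwartz function $k$ with $\widehat k=1$ near zero, subtract from $\phi'$ its convolution with $k(\cdot/M)/M$, and normalize. The convolution tends to zero in $L^1$ as $M\to\infty$.

Let $\nu_\pm$ be the positive and negative parts of $K\sqrt L\,\psi(K\sqrt L(a-a_0))$. Both are probability densities. Let $\mu_\pm=(1-p)\mu_*+p\nu_\pm$, with $p=(1-\eta)\epsilon/(2\log m)$. For fixed $K$ and large $n$,
$$
\mathrm{KL}(\mu_\pm\|\mu_*)\le p+p\int\nu_\pm\log(1+p\nu_\pm/\phi)\le p(\log m+C)\le\epsilon/2 .
$$
The transform of $f_{\mu_+}-f_{\mu_-}$ is supported in $|\xi|\ge cK\sqrt L$, where $c$ does not depend on $K$, and it contains the factor $e^{-\sigma^2\xi^2/2}$. For large $K$, this transform and its derivative are $O(n^{-2})$ in $L^2$. Hence $\int|f_{\mu_+}-f_{\mu_-}|=O(n^{-2})$, and the total variation distance between the two samples tends to zero. The targets differ by at least $(1-\eta)p$. As in Lemma A5, $\mathcal R\ge(1-o(1))(1-\eta)^2p^2/4$. Letting $\eta\to0$ completes the proof. ∎
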